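\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Rem}{Remark}[section]

\begin{document}

\title{A Short Proof of the Limit Theorem for the Symmetrized Pearson Test in Autoregression with Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}

A stationary AR($p$) sequence with unknown mean and coefficients is observed with additive outliers of intensity $\gamma n^{-1/2}$ and arbitrary distribution. Boldin showed that, for normal innovations, a symmetrized Pearson statistic of the residuals has a noncentral chi-square limit, uniformly in $\gamma\le\Gamma$. We give a short self-contained proof for every order $p$ and all uniformly $n^{1/2}$-consistent estimators. The outliers are absorbed into the law of the noise. One law of large numbers then accounts for both contamination and estimation, and no oscillation bound for the residual empirical process is needed. The underlying stochastic expansion is obtained for any continuous innovation distribution function that is differentiable at the point considered.

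\medskip
\textbf{Key words:} autoregression, outliers, residuals, chi-square test, normality, robustness.

\section{Introduction and statement of the problem}

Least squares procedures in autoregression owe their optimality to Gaussian innovations (see \cite{BD}), so it is useful to check this assumption. Since the innovations are not observed, tests are built from residuals. Their theory rests on expansions of the residual empirical distribution function (r.e.d.f.), for which see \cite{B82}, \cite{Koul}. This note concerns a test proposed by Boldin \cite{B20} for data containing gross errors.

Let $\{v_t\}$ be the stationary solution of
\begin{equation}\label{model}
v_t=\beta_1v_{t-1}+\dots+\beta_pv_{t-p}+\nu+\e_t,\quad t\in\mathbb Z.
\end{equation}
The innovations $\e_t$ are i.i.d.\ with distribution function (d.f.) $G$, zero mean and finite positive variance. The roots of $w^p-\beta_1w^{p-1}-\dots-\beta_p$ lie in the open unit disc. None of $G$, $\nu$, $\bm\beta=(\beta_1,\dots,\beta_p)^T$ is known. The data are
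\begin{equation}\label{data}
y_t=v_t+z_t\xi_t,\quad t=1-p,\dots,n.
\end{equation}
Here the $z_t$ are i.i.d.\ Bernoulli variables with
$$
\Prob(z_t=1)=\gamma_n=\min(1,\gamma n^{-1/2}),\quad\gamma\ge0,
$$
and the $\xi_t$ are i.i.d.\ with an arbitrary law $\Pi$ on $\mathbb R$. Both $\gamma$ and $\Pi$ are unknown, and the sequences $\{\e_t\}$, $\{z_t\}$, $\{\xi_t\}$ are mutually independent. The scheme comes from Martin and Yohai \cite{MY}, with the intensity now decreasing in $n$. The hypothesis to be tested is
$$
H_\Phi\colon\ G(x)=\Phi(x/\theta_0)\ \text{ for some }\theta_0>0,
$$
where $\Phi$ is the d.f.\ of $N(0,1)$.

Boldin and Petriev \cite{BP} treated the case $\nu=0$. For unknown $\nu$, Boldin \cite{B20} removed the effect of estimating the mean by using cells symmetric about zero, and stated the limit law of the resulting statistic; see also \cite{B23}. For the proofs, \cite{B20} refers to the scheme of \cite{BP}.

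The closest earlier proof of the required expansion is in \cite{B21}, where it is written out for $p=1$. It splits the difference between the r.e.d.f.\ and the empirical d.f.\ of the innovations into a centred process, its compensator, and a pure outlier term. The centred process is bounded on a grid that grows with $n$, and a separate lemma controls the gaps between grid points. The compensator requires further bracketing and a Taylor expansion. For the lemma on the gaps and for the outlier term, the reader is referred to \cite{BP}.

Our aim is a complete proof without this decomposition. Two observations make it possible.

First, we condition on the past \emph{without the last $p+1$ possible outliers}. These outliers then become part of the noise and merely change its d.f.\ by $O(n^{-1/2})$. One conditional mean and one variance bound give the joint effect of contamination and of a fixed error in the parameters (Lemma \ref{lem}).

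Second, the same lemma applies to upper and lower brackets for the residuals. The limits of the two brackets are explicit and close to each other. Thus a fixed grid suffices, and neither rates of convergence nor oscillation bounds are needed.

The devices around these observations are classical. Monotone bracketing of residuals is used in \cite{Koul} and \cite{B21}. Rounding an estimator to a lattice is due to Le Cam, and was applied to ARMA models by Kreiss \cite{Kreiss}. The final projection step is a form of the Fisher--Cram\'er argument \cite[Section 30.3]{Cramer}. No result of these works is assumed. Beyond elementary probability, we use the ergodic theorem, the multinomial central limit theorem, and P\'olya's theorem that weak convergence to a continuous d.f.\ is uniform.

Section 2 contains the statements and proofs. Theorem \ref{th1} is Theorem 2.1 of \cite{B20} under a weaker smoothness condition. Theorem \ref{th2} is the main result of \cite{B20}, its Theorem 2.2.

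\section{Main results}

Fix $\Pi$ and $0\le\Gamma<\infty$. All symbols $O(\cdot)$, $o_P(1)$, $O_P(1)$, and the phrase ``with probability tending to one'', refer to $n\to\infty$ and are \emph{uniform in $\gamma\le\Gamma$}. We take $n\ge\Gamma^2$, so that $n^{1/2}\gamma_n=\gamma$. The Euclidean norm is $|\cdot|$, and $I(\cdot)$ is an indicator.

\subsection{Stochastic expansion of the r.e.d.f.}

Put $\mu=\nu/(1-\beta_1-\dots-\beta_p)$ and $u_t=v_t-\mu$. Then
$$
u_t=\beta_1u_{t-1}+\dots+\beta_pu_{t-p}+\e_t.
$$
The sequence $\{u_t\}$ is a moving average of $\e_t,\e_{t-1},\dots$ with summable coefficients. It is therefore stationary, ergodic and integrable, with mean zero.

Take any estimators $\hat\mu_n$ and $\hat{\bm\beta}_n=(\hat\beta_{1n},\dots,\hat\beta_{pn})^T$ such that
\begin{equation}\label{cons}
n^{1/2}(\hat\mu_n-\mu)=O_P(1),\qquad n^{1/2}(\hat{\bm\beta}_n-\bm\beta)=O_P(1).
\end{equation}
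With the convention $\beta_0=\hat\beta_{0n}=-1$, the residuals are
$$
\hat\e_t=-\sum_{j=0}^p\hat\beta_{jn}(y_{t-j}-\hat\mu_n),\quad t=1,\dots,n.
$$
Define
$$
\hat G_n(x)=n^{-1}\sum_{t=1}^nI(\hat\e_t\le x),\qquad
G_n(x)=n^{-1}\sum_{t=1}^nI(\e_t\le x),
$$
$$
\Delta(x,\Pi)=\sum_{j=0}^p\,[\E G(x+\beta_j\xi_1)-G(x)].
$$

\begin{Th}\label{th1}
Let $G$ be continuous on $\mathbb R$ and have a finite derivative $g(x)$ at a given point $x$. Under \eqref{cons},
$$
n^{1/2}[\hat G_n(x)-G_n(x)]
=g(x)\Big(1-\sum_{j=1}^p\beta_j\Big)n^{1/2}(\hat\mu_n-\mu)+\gamma\Delta(x,\Pi)+o_P(1).
$$
\end{Th}

We begin with a law of large numbers in which no estimator appears.

\begin{Lemma}\label{lem}
Let $G$ and $x$ be as in Theorem \ref{th1}. Let $f_0,\dots,f_p$ and $s$ be real Borel functions, and suppose that $s_t=s(u_{t-1},\dots,u_{t-p})$ is integrable. Put
$$
\eta_t=\sum_{j=0}^pz_{t-j}f_j(\xi_{t-j}),\qquad
A(y)=\sum_{j=0}^p\,[\E G(y+f_j(\xi_1))-G(y)],
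$$
$$
D_t=I(\e_t\le x+\eta_t+n^{-1/2}s_t)-I(\e_t\le x).
$$
Then
$$
n^{-1/2}\sum_{t=1}^nD_t=g(x)\E s_1+\gamma A(x)+o_P(1).
$$
\end{Lemma}

\begin{proof}
Let $\mathcal F_t$ be generated by the $\e_k$ with $k<t$ and the $(z_k,\xi_k)$ with $k<t-p$. Put $d_t=\E(D_t\mid\mathcal F_t)$.

\emph{The conditional mean.} Among $z_t,\dots,z_{t-p}$, no variable equals one with probability $1-(p+1)\gamma_n+O(n^{-1})$, and a specified one alone does so with probability $\gamma_n+O(n^{-1})$. All other cases have total probability $O(n^{-1})$. Hence, uniformly in $y$,
$$
\Prob(\e_t-\eta_t\le y)=G(y)+\gamma_nA(y)+O(n^{-1}).
$$
The pair $(\e_t,\eta_t)$ is independent of $\mathcal F_t$, while $s_t$ is $\mathcal F_t$-measurable. So
$$
n^{1/2}d_t=n^{1/2}[G(x+n^{-1/2}s_t)-G(x)]+\gamma A(x+n^{-1/2}s_t)+O(n^{-1/2}).
$$
The function $A$ is bounded and continuous. Also $|G(x+h)-G(x)|\le C|h|$ for some $C$ and all $h$, because $G$ is bounded and differentiable at $x$. By dominated convergence,
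$$
\sup_{\gamma\le\Gamma}\E\,|n^{1/2}d_t-g(x)s_t-\gamma A(x)|\to0,
$$
and this expectation does not depend on $t$. Averaging over $t$ and applying the ergodic theorem to $\{s_t\}$, we get
$$
n^{-1/2}\sum_{t=1}^nd_t=g(x)\E s_1+\gamma A(x)+o_P(1).
$$

\emph{The variance.} For $k<t-p$ the variable $D_k-d_k$ is $\mathcal F_t$-measurable, and so is orthogonal to $D_t-d_t$. At most $(2p+1)n$ ordered pairs $(k,t)$ have $|k-t|\le p$. By the Cauchy--Schwarz inequality,
$$
\E\Big[n^{-1/2}\sum_{t=1}^n(D_t-d_t)\Big]^2\le(2p+1)\,\E(D_1-d_1)^2\le(2p+1)\,\E D_1^2.
$$
Now $|D_1|\le1$, and $D_1\ne0$ requires either an outlier or $|\e_1-x|\le n^{-1/2}|s_1|$. Thus
$$
\E D_1^2\le(p+1)\Gamma n^{-1/2}+\Prob(|\e_1-x|\le n^{-1/2}|s_1|),
$$
and the right side tends to $\Prob(\e_1=x)=0$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Let $\bm U_t=(1,u_{t-1},\dots,u_{t-p})^T$, and let $\hat{\bm\tau}$ be the vector with coordinates
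$$
\hat\tau_0=\Big(1-\sum_{j=1}^p\hat\beta_{jn}\Big)n^{1/2}(\hat\mu_n-\mu),\qquad
\hat\tau_j=n^{1/2}(\hat\beta_{jn}-\beta_j),\quad 1\le j\le p.
$$
Then $\hat{\bm\tau}=O_P(1)$. Substituting \eqref{data} in the residuals gives $\hat\e_t=\e_t-\hat h_t$, where
$$
\hat h_t=\sum_{j=0}^pz_{t-j}\hat\beta_{jn}\xi_{t-j}+n^{-1/2}\hat{\bm\tau}^T\bm U_t.
$$
For $\bm\tau=(\tau_0,\dots,\tau_p)^T$ and real $r$, define the brackets
$$
h_t(\bm\tau,r)=\sum_{j=0}^pz_{t-j}\big(\beta_j\xi_{t-j}+r|\xi_{t-j}|\big)
+n^{-1/2}\big(\bm\tau^T\bm U_t+r|\bm U_t|\big)
$$
and the sums
$$
R_n(\bm\tau,r)=n^{-1/2}\sum_{t=1}^n\,[I(\e_t\le x+h_t(\bm\tau,r))-I(\e_t\le x)].
$$
Apply Lemma \ref{lem} with $f_j(y)=\beta_jy+r|y|$ and $s_t=\bm\tau^T\bm U_t+r|\bm U_t|$. For fixed $\bm\tau$ and $r$ it gives
\begin{equation}\label{fixed}
R_n(\bm\tau,r)=g(x)\tau_0+\gamma\Delta(x,\Pi)+\omega(r)+\rho_n(\bm\tau,r),
\end{equation}
where $\rho_n(\bm\tau,r)=o_P(1)$ and
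$$
\omega(r)=rg(x)\E|\bm U_1|+\gamma\sum_{j=0}^p\E[G(x+\beta_j\xi_1+r|\xi_1|)-G(x+\beta_j\xi_1)].
$$
By bounded convergence, $\omega(r)\to0$ as $r\to0$, uniformly in $\gamma\le\Gamma$.

Fix $r>0$. Round each coordinate of $\hat{\bm\tau}$ down to a multiple of $r/(p+1)$, and call the result $\bar{\bm\tau}$. Then $|\bar{\bm\tau}-\hat{\bm\tau}|\le r$. With probability tending to one we also have $|\hat{\bm\beta}_n-\bm\beta|\le r$. In that case $h_t(\bar{\bm\tau},-r)\le\hat h_t\le h_t(\bar{\bm\tau},r)$ for all $t$, and hence
\begin{equation}\label{sandwich}
R_n(\bar{\bm\tau},-r)\le n^{1/2}[\hat G_n(x)-G_n(x)]\le R_n(\bar{\bm\tau},r).
\end{equation}
For $\kappa,K>0$,
$$
\Prob(|\rho_n(\bar{\bm\tau},\pm r)|>\kappa)\le\Prob(|\bar{\bm\tau}|>K)+\sum_{|\bm\tau|\le K}\Prob(|\rho_n(\bm\tau,\pm r)|>\kappa),
$$
where the sum runs over a finite set of lattice points that does not depend on $n$. Letting $n\to\infty$ and then $K\to\infty$ shows that $\rho_n(\bar{\bm\tau},\pm r)=o_P(1)$. Therefore \eqref{fixed} and \eqref{sandwich} yield
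$$
\big|n^{1/2}[\hat G_n(x)-G_n(x)]-g(x)\hat\tau_0-\gamma\Delta(x,\Pi)\big|
\le rg(x)+|\omega(r)|+|\omega(-r)|+o_P(1).
$$
As $r$ is arbitrary, the left side is $o_P(1)$. Finally, by \eqref{cons}, replacing $\hat\beta_{jn}$ by $\beta_j$ changes $\hat\tau_0$ by $o_P(1)$.
\end{proof}

For symmetric $G$ the term containing $\hat\mu_n$ can be cancelled. Put
$$
\hat S_n(x)=\tfrac12[\hat G_n(x)+1-\hat G_n(-x)],\qquad
S_n(x)=\tfrac12[G_n(x)+1-G_n(-x)],
$$
$$
\Delta_S(x,\Pi)=\tfrac12[\Delta(x,\Pi)-\Delta(-x,\Pi)].
$$
Symmetry gives $g(-x)=g(x)$. Subtracting the expansion at $-x$ from the one at $x$, we obtain the following.

\begin{Cor}\label{cor}
If the conditions of Theorem \ref{th1} hold and $G$ is symmetric about zero, then
$$
n^{1/2}[\hat S_n(x)-S_n(x)]=\gamma\Delta_S(x,\Pi)+o_P(1).
$$
\end{Cor}

This also holds trivially at $x=\infty$, with $\hat S_n(\infty)=S_n(\infty)=1$ and $\Delta_S(\infty,\Pi)=0$.

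\subsection{The Pearson chi-square type test for $H_\Phi$}

From now on $G(x)=\Phi(x/\theta_0)$. Choose $m>2$ and points $0=x_0<x_1<\dots<x_m=\infty$. For $j=1,\dots,m$ put
$$
B_j=(-x_j,-x_{j-1}]\cup(x_{j-1},x_j],\qquad
p_j(\theta)=2[\Phi(x_j/\theta)-\Phi(x_{j-1}/\theta)].
$$
Let $\hat\nu_j$ and $\nu_j$ count the members of $\{\hat\e_t\}_{t=1}^n$ and $\{\e_t\}_{t=1}^n$, respectively, that fall in $B_j$. Then
\begin{equation}\label{counts}
\hat\nu_j=2n[\hat S_n(x_j)-\hat S_n(x_{j-1})],\qquad
\nu_j=2n[S_n(x_j)-S_n(x_{j-1})].
\end{equation}
As in \cite{B20}, the scale is estimated by a solution $\hat\theta_n$ of
\begin{equation}\label{score}
\sum_{j=1}^m\hat\nu_j\,\frac{p_j'(\theta)}{p_j(\theta)}=0
\end{equation}
satisfying $n^{1/2}(\hat\theta_n-\theta_0)=O_P(1)$. Remark \ref{rem} below shows that a solution exists with probability tending to one, is unique, and has this property. When there is none, put $\hat\theta_n=1$. The test statistic is
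$$
\hat\chi_n^2=\sum_{j=1}^m\frac{(\hat\nu_j-np_j(\hat\theta_n))^2}{np_j(\hat\theta_n)}.
$$

Write $\hat{\bm\nu}$, $\bm\nu$, $\bm p(\theta)$, $\bm\delta(\Pi)$ for the $m$-vectors with coordinates $\hat\nu_j$, $\nu_j$, $p_j(\theta)$ and
$$
\delta_j(\Pi)=2[\Delta_S(x_j,\Pi)-\Delta_S(x_{j-1},\Pi)].
$$
Put
$$
\bm P(\theta)=\operatorname{diag}\{p_j(\theta)\},\qquad
\bm b(\theta)=\bm P^{-1/2}(\theta)\bm p'(\theta),\qquad
\bm\alpha(\theta)=\bm b(\theta)/|\bm b(\theta)|.
$$
Here $\bm b(\theta)\ne\bm0$, since $p_1'(\theta)<0$. An omitted argument $\theta$ stands for $\theta_0$. Let $\bm E_m$ be the identity matrix, and let $F_k(x,\lambda^2)$ be the chi-square d.f.\ with $k$ degrees of freedom and noncentrality $\lambda^2$.

\begin{Th}\label{th2}
Under $H_\Phi$ and \eqref{cons},
$$
\sup_{x\in\mathbb R,\ \gamma\le\Gamma}\big|\Prob(\hat\chi_n^2\le x)-F_{m-2}(x,\hat\lambda^2(\gamma,\Pi))\big|\to0,\quad n\to\infty,
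$$
where
$$
\hat\lambda^2(\gamma,\Pi)=\gamma^2\,\big|(\bm E_m-\bm\alpha\bm\alpha^T)\bm P^{-1/2}\bm\delta(\Pi)\big|^2.
$$
\end{Th}

\begin{proof}
Put
$$
\bm Q=\bm E_m-\bm\alpha\bm\alpha^T,\qquad
\bm a=\bm P^{-1/2}\bm\delta(\Pi),\qquad
\bm q=(p_1^{1/2},\dots,p_m^{1/2})^T.
$$
The unit vector $\bm q$ is orthogonal to $\bm\alpha$ because $\sum_jp_j'=0$. It is orthogonal to $\bm a$ because $\sum_j\delta_j(\Pi)=2[\Delta_S(\infty,\Pi)-\Delta_S(0,\Pi)]=0$. Let
$$
\bm W_n(\theta)=n^{1/2}\bm P^{-1/2}(\theta)\,(\hat{\bm\nu}/n-\bm p(\theta)),\qquad
\bm Y_n=n^{1/2}\bm P^{-1/2}(\bm\nu/n-\bm p).
$$
The law of $\bm Y_n$ does not involve $\gamma$, and converges to $N(\bm0,\bm E_m-\bm q\bm q^T)$ by the multinomial central limit theorem. By \eqref{counts} and Corollary \ref{cor},
$$
\bm W_n(\theta_0)=\bm Y_n+\gamma\bm a+o_P(1).
$$
Since $\bm p(\theta)$ is smooth and has positive coordinates, it follows that
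\begin{equation}\label{lin}
\bm W_n(\theta_n)=\bm Y_n+\gamma\bm a-n^{1/2}(\theta_n-\theta_0)\bm b+o_P(1)
\end{equation}
whenever $n^{1/2}(\theta_n-\theta_0)=O_P(1)$. In particular, $\hat{\bm W}=\bm W_n(\hat\theta_n)$ is $O_P(1)$. Note that $\hat\chi_n^2=|\hat{\bm W}|^2$.

Because $\sum_jp_j'(\theta)=0$, the left side of \eqref{score} equals $n^{1/2}\bm b(\theta)^T\bm W_n(\theta)$. So \eqref{score} says that $\hat{\bm W}$ is orthogonal to $\bm\alpha(\hat\theta_n)$, and therefore $\bm\alpha^T\hat{\bm W}=o_P(1)$. Using \eqref{lin} and $\bm Q\bm b=\bm0$, we find
\begin{equation}\label{proj}
\hat{\bm W}=\bm Q\hat{\bm W}+o_P(1)=\bm Q\bm Y_n+\gamma\bm Q\bm a+o_P(1).
\end{equation}

Suppose the theorem fails. Then there are a subsequence of $n$ and values $\gamma=\gamma(n)\to\gamma^*\in[0,\Gamma]$ along which the supremum over $x$ stays bounded away from zero. Along this subsequence, by \eqref{proj}, $\hat{\bm W}$ converges in law to
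$$
N(\gamma^*\bm Q\bm a,\ \bm E_m-\bm q\bm q^T-\bm\alpha\bm\alpha^T).
$$
This covariance matrix is the orthogonal projection onto the $(m-2)$-dimensional subspace $\{\bm q,\bm\alpha\}^\perp$, and the mean lies in that subspace. Hence the d.f.\ of $\hat\chi_n^2$ converges weakly to the continuous d.f.\ $F_{m-2}(\cdot,\hat\lambda^2(\gamma^*,\Pi))$. So does $F_{m-2}(\cdot,\hat\lambda^2(\gamma(n),\Pi))$. By P\'olya's theorem both convergences are uniform in $x$, a contradiction.
\end{proof}

\begin{Rem}\label{rem}
We check the properties claimed for $\hat\theta_n$; for related facts on grouped data see \cite{XMZ}. If $X$ is standard normal, differentiation under the integral sign gives
$$
\theta p_j'(\theta)/p_j(\theta)=\E(X^2-1\mid x_{j-1}/\theta<X\le x_j/\theta).
$$
As $\theta$ grows, every endpoint other than $0$ and $\infty$ moves to the left, and each interval has such an endpoint. Since $y^2-1$ increases on $[0,\infty)$, the conditional mean strictly decreases. Thus
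$$
L_n(\theta)=n^{-1/2}\sum_{j=1}^m\hat\nu_j\,\theta p_j'(\theta)/p_j(\theta)=\theta\,\bm b(\theta)^T\bm W_n(\theta)
$$
is continuous and strictly decreasing, and \eqref{score} has at most one solution. For fixed $c>0$, relation \eqref{lin} gives
$$
L_n(\theta_0\pm cn^{-1/2})=\theta_0\big[\bm b^T(\bm Y_n+\gamma\bm a)\mp c|\bm b|^2\big]+o_P(1).
$$
Here $\bm Y_n+\gamma\bm a=O_P(1)$. Taking $c$ large and then $n$ large, we see that $L_n$ has a zero within $cn^{-1/2}$ of $\theta_0$ with probability arbitrarily close to one, uniformly in $\gamma\le\Gamma$.
\end{Rem}

The robustness of the test, established in \cite{B20}, now follows. Let $\alpha\in(0,1)$, and reject $H_\Phi$ when $\hat\chi_n^2>c_\alpha$, where $F_{m-2}(c_\alpha,0)=1-\alpha$. By Theorem \ref{th2}, the rejection probability under $H_\Phi$ tends, uniformly in $\gamma\le\Gamma$, to
$$
\hat\alpha(\gamma,\Pi)=1-F_{m-2}(c_\alpha,\hat\lambda^2(\gamma,\Pi)).
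$$
For every $\Pi$ we have $|\Delta(x,\Pi)|\le p+1$, so that
$$
\hat\lambda^2(\gamma,\Pi)\le16(p+1)^2\gamma^2\sum_{j=1}^m p_j^{-1}.
$$
Since $F_{m-2}(c_\alpha,\lambda^2)$ is continuous in $\lambda^2$,
$$
\sup_\Pi|\hat\alpha(\gamma,\Pi)-\alpha|\to0,\quad\gamma\to0.
$$
Thus light contamination has little effect on the limiting level, whatever the law of the outliers.

\begin{thebibliography}{99}

\bibitem{B82} Boldin M.V. Estimation of the distribution of noise in an autoregression scheme. Theory Probab. Appl., 1983, v.~27, No.~4, p.~866--871.

\bibitem{B20} Boldin M.V. On symmetrized Pearson's type test in autoregression with outliers: robust testing of normality. arXiv:2003.07878, 2020.

\bibitem{B21} Boldin M.V. On stochastic expansions of empirical distribution function of residuals in autoregression schemes. arXiv:2108.05903, 2021.

\bibitem{B23} Boldin M.V. On the symmetrized chi-square tests in autoregression with outliers in data. Teor. Veroyatnost. i Primenen., 2023, v.~68, No.~4, p.~691--704.

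\bibitem{BP} Boldin M.V., Petriev M.N. On the empirical distribution function of residuals in autoregression with outliers and Pearson's chi-square type tests. Math. Methods Statist., 2018, v.~27, No.~4.

\bibitem{BD} Brockwell P.J., Davis R.A. Time Series: Theory and Methods. Springer, 1987.

\bibitem{Cramer} Cram\'er H. Mathematical Methods of Statistics. Princeton University Press, 1946.

\bibitem{Koul} Koul H.L. Weighted Empiricals and Linear Models. IMS, Hayward, 1992.

\bibitem{Kreiss} Kreiss J.-P. On adaptive estimation in stationary ARMA processes. Ann. Statist., 1987, v.~15, p.~112--133.

\bibitem{MY} Martin R.D., Yohai V.J. Influence functionals for time series. Ann. Statist., 1986, v.~14, p.~781--818.

\bibitem{XMZ} Xia J., Mi J., Zhou Y. On the existence and uniqueness of the maximum likelihood estimators of normal and lognormal population parameters with grouped data. J. Probab. Statist., 2009, Article ID 310575.

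\end{thebibliography}

\end{document}
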